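# Verifying Convexity of Spectral Radius Constraints in Sum-Rate Maximization Is Complete for the Universal Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent subgradient projection algorithm maximizes the weighted sum-rate globally if a nonlinear spectral radius function of the rates is convex. We ask whether this hypothesis can be verified from the network parameters. We first show that it is equivalent to convexity in the SINR variables, which had been regarded as a much stronger requirement. We then prove that deciding it is complete for the universal theory of the reals, under total or per-user power constraints, and that the same holds for convexity of the rate region. Unless P = NP, no efficiently checkable condition lies between the hypothesis and convexity of the rate region. For three users, we give an exact test in closed form for the version of the hypothesis used in the implemented algorithm.

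## I. Introduction

Weighted sum-rate maximization is NP-hard in general [3], but it is a convex problem when the achievable rate region is convex. This can happen in cell-less networks analyzed with the use-and-then-forget (UatF) bound [2]. Building on this fact, Kuroda and Cavalcante [1] derived an algorithm that reaches the global optimum under a convexity hypothesis on a spectral radius function.

To know whether their guarantee covers a given network, one has to check the hypothesis. The study in [1] brackets it between a sufficient matrix condition, met by 19.3% of the simulated networks, and a randomized necessary condition, met by 99.7%. We ask whether an exact test can replace this bracket.

### A. Convexity conditions for sum-rate maximization

Consider $N$ users with interference matrix $M\in\mathbb R_{++}^{N\times N}$ and noise vector $u\in\mathbb R_{++}^N$. The power vector $p\in\mathbb R_+^N$ is constrained by a polyhedral norm, $\|p\|:=\max_{l\le L}a_l^{\mathsf T}|p|\le1$, where $a_l\in\mathbb R_+^N$. The norm $\|\cdot\|_1$ gives a total power constraint, and $\|\cdot\|_\infty$ gives per-user constraints. User $a$ has signal-to-interference-plus-noise ratio (SINR) $p_a/(Mp+u)_a$.

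For a positive matrix $A$, let $\varrho_A(s):=\rho(\operatorname{diag}(s)A)$. Put $M_l:=M+ua_l^{\mathsf T}$ and $\mathfrak E(r):=(e^{r_a}-1)_a$. The nonlinear spectral radius function of $G(p):=Mp+u\|p\|$ is $\varrho_G=\max_l\varrho_{M_l}$. The achievable SINR and rate regions are [1], [2]

$$\mathcal S=\{s\in\mathbb R_+^N\mid\varrho_G(s)\le1\},\qquad \mathcal R=\mathfrak E^{-1}(\mathcal S).$$

We study three conditions, each of which implies the next:

- **(C1)** $\varrho_{M_l}\circ\mathfrak E$ is convex for every $l$.
- **(C2)** $\varrho_G\circ\mathfrak E$ is convex.
- **(C3)** $\mathcal R$ is convex.

Condition (C2) is the hypothesis of the convergence theorem in [1] (Assumption III.2 there). Condition (C1) is the hypothesis of the implemented algorithm (Assumption III.3). Condition (C3) says that time sharing does not enlarge the rate region.

### B. Main contributions

We first show that $\varrho_G\circ\mathfrak E$ is convex if and only if $\varrho_G$ is convex, and likewise for each $M_l$ (Theorem III.1). This corrects the statement in [1] that the converse of the known implication fails.

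Our main result is Theorem III.2. Deciding any one of (C1)–(C3) is $\forall\mathbb R$-complete, under either type of power constraint. It is also strongly NP-hard to distinguish networks violating (C3) from networks satisfying (C1). The proof uses pairs of almost identical users whose power differences measure the asymmetry of the rest of the network. This lets us encode an arbitrary quartic form in the curvature of the region.

Finally, Theorem IV.1 decides (C1) in closed form for $N=3$, the size simulated in [1].

### C. Relation to existing studies

*Convexity of the Perron root.* Friedland [4] proved that $\varrho_A$ is convex if $A^{-1}$ has nonpositive off-diagonal entries, that is, if $A$ is an inverse Z-matrix (see also [5]). Convexity also holds for diagonally symmetrizable matrices with nonnegative eigenvalues [6, Theorem 1.1]. Two broader criteria have been conjectured and refuted: a nonnegative real spectrum [7], refuted in [6], and a positive semidefinite symmetric part [8, Sect. 5.4.4], refuted in [2]. Our result shows that, unless P = NP, no polynomial-time criterion of any kind characterizes convexity of $\varrho_A$. We are not aware of an earlier hardness result for this property or for (C1)–(C3).

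*Complexity of detecting convexity.* Deciding convexity of quartic polynomials is NP-hard [9] and in fact $\forall\mathbb R$-complete [10]. Convexity of general semialgebraic sets is also $\forall\mathbb R$-complete (see [11]). Those reductions choose the defining polynomials freely, whereas here the boundary must come from the multiaffine polynomial $\det(I-\operatorname{diag}(s)A)$ with $A$ positive. We take our source problem from [10] and pass through sums of linear ratios, whose optimization is known to be NP-hard [12].

## II. Mathematical preliminaries

### A. Notation and definitions

Products, quotients, and inequalities of vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $e_a$ for the standard basis vectors. Let

$$\Delta_N:=\{p\in\mathbb R_+^N\mid\mathbf 1^{\mathsf T}p=1\},\qquad Z:=\{z\in\mathbb R^N\mid\mathbf 1^{\mathsf T}z=0\}.$$

For a positive matrix $A$, let $\mathcal S_A:=\{s\ge0\mid\varrho_A(s)\le1\}$ and $\mathcal R_A:=\mathfrak E^{-1}(\mathcal S_A)$.

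The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a Boolean combination of polynomial equations and inequalities. It contains NP. The class of complementary problems is $\forall\mathbb R$.

### B. Known results

**Fact II.1** ([1, Facts II.4, II.5, and Appendix B], [13]). The functions $\varrho_G$ and $\varrho_A$ are continuous, order-preserving, and positively homogeneous, and they vanish only at $0$. On $\mathbb R_{++}^N$, $\varrho_A$ is smooth. Its gradient is a positive multiple of $y\,(Ap)$, where $p$ and $y$ are positive right and left Perron vectors of $\operatorname{diag}(s)A$.

**Fact II.2** ([10, Theorem 2.3]). Deciding whether a biquadratic form with rational coefficients is nonnegative everywhere is $\forall\mathbb R$-complete. In particular, the same problem for quartic forms is $\forall\mathbb R$-hard.

**Fact II.3** ([14]). For a graph on $h$ vertices with adjacency matrix $E$, the minimum of $q^{\mathsf T}(E+I)q$ over $q\in\Delta_h$ is the reciprocal of the independence number.

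### C. Curvature of the SINR and rate regions

Let $A$ be positive and $p\in\Delta_N$. Put $x:=Ap$ and $s=s(p):=p/x$. The rows of $\operatorname{diag}(s)A$ vanish outside the support of $p$. By Perron–Frobenius theory on that support, $1$ is a simple and strictly dominant eigenvalue, with right eigenvector $p$ and a positive left eigenvector $y=A^{\mathsf T}(sy)$. After scaling $y$, the vector $\theta:=y/x$ is therefore the unique solution of

$$\theta x=A^{\mathsf T}(p\theta),\qquad p^{\mathsf T}\theta=1.\tag{1}$$

It is positive and continuous in $p$. For $z\in Z$, put $v:=Az$ and $\zeta:=z-sv$, and define

$$Q_{A,p}(z):=\sum_a\theta_av_a\zeta_a,\qquad \widehat Q_{A,p}(z):=Q_{A,p}(z)+\frac12\sum_a\frac{\theta_a\zeta_a^2}{1+s_a}.$$

The next lemma is the usual second-order test, written in power coordinates.

**Lemma II.1.**

(i) If $Q_{A,p}\ge0$ on $Z$ for every $p\in\Delta_N$, then $\varrho_A$ is convex. If the same holds for $\widehat Q_{A,p}$, then $\mathcal R_A$ is convex.

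(ii) If $Q_{A,p}(z)<0$, then $\mathcal S_A$ meets every open ball around $s(p)$ in a nonconvex set. If $\widehat Q_{A,p}(z)<0$, the same holds for $\mathcal R_A$ around $\log(1+s(p))$.

*Proof.* The map $p\mapsto s(p)$ sends the positive vectors of $\Delta_N$ onto the hypersurface $\{s>0\mid\varrho_A(s)=1\}$. Since

$$s(p+tz)=s+t\zeta/(x+tv),$$

this curve has $\dot s=\zeta/x$ and $\ddot s=-2v\zeta/x^2$ at $t=0$. The map $z\mapsto\dot s$ is injective on $Z$, because $\zeta=0$ forces $z\in\mathbb Rp$. Hence it is onto the tangent space.

By Fact II.1, $\theta x^2$ is an outer normal of $\mathcal S_A$ at $s$, and $(1+s)\theta x^2$ is an outer normal of $\mathcal R_A$ at $r=\log(1+s)$. Substitution gives

$$(\theta x^2)^{\mathsf T}\ddot s=-2Q_{A,p}(z),\qquad((1+s)\theta x^2)^{\mathsf T}\ddot r=-2\widehat Q_{A,p}(z).\tag{2}$$

If the form is negative, the boundary curve passes outside the tangent half-space. This proves (ii) for $p>0$, and continuity extends it to all $p$.

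For (i), let $\psi$ be the gauge of the region in question; for $\mathcal S_A$ it is $\varrho_A$. By the implicit function theorem, $\psi$ is smooth on $\mathbb R_{++}^N$. Differentiating $\psi=1$ twice along the curve and using (2) shows that its Hessian is nonnegative on the tangent space. By homogeneity, the Hessian annihilates the radial direction, and $\psi$ is convex on $\mathbb R_{++}^N$. Each region is the closure of its positive part, so (i) follows. ∎

A diagonal shift relates the two forms.

**Lemma II.2.** If $T>0$ and $TA-\frac12I$ is positive, then

$$\widehat Q_{TA-I/2,\,p}(z)=T\,Q_{A,p}(z)-\sum_a\frac{T\,\theta_as_a\zeta_a^2}{4T^2-s_a^2},$$

where $\theta$, $s$, and $\zeta$ refer to $A$.

*Proof.* The solution of (1) is unaffected by scaling $A$ or changing its diagonal. Scaling by $T$ replaces $(s,v,\zeta)$ by $(s/T,Tv,\zeta)$, so we may take $T=1$. The quantities for $A-\frac12I$ are

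$$s'=\frac{s}{1-s/2},\qquad \zeta'=\frac{\zeta}{1-s/2},\qquad v'=(1-s/2)v-\zeta/2.$$

They satisfy $v'\zeta'+\zeta'^2/(2+2s')=v\zeta-s\zeta^2/(4-s^2)$. ∎

## III. Complexity of verifying convexity

Sect. III-A removes $\mathfrak E$ from (C1) and (C2). Sects. III-B and III-C encode a quartic form in an interference matrix, and Sect. III-D proves the main theorem.

### A. Equivalence of the rate and SINR conditions

**Theorem III.1.** Let $\varrho:\mathbb R_+^N\to\mathbb R_+$ be continuous, order-preserving, and positively homogeneous. The following are equivalent:

(i) $\varrho$ is convex;

(ii) $\varrho\circ\mathfrak E$ is convex;

(iii) $\varrho\circ\mathfrak E$ is convex on $(0,\epsilon)^N$ for some $\epsilon>0$.

*Proof.* The implication (i)⇒(ii) is the composition rule used in [2, Proposition 6], and (ii)⇒(iii) is trivial. For every $s>0$, homogeneity and continuity give

$$t^{-1}\varrho(\mathfrak E(ts))=\varrho(t^{-1}\mathfrak E(ts))\to\varrho(s)\qquad(t\downarrow0).$$

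Under (iii), the left-hand side is convex in $s$ on $(0,\epsilon/t)^N$. Hence $\varrho$ is convex on $\mathbb R_{++}^N$, and on $\mathbb R_+^N$ by continuity. ∎

Thus (C2) is equivalent to convexity of $\mathcal S$. Condition (C3) is strictly weaker.

**Example III.1.** Let $L=1$ and $M_1=\begin{pmatrix}1&5/4\\5/4&1\end{pmatrix}$. Then $\theta=\mathbf 1$ and $s\le\mathbf 1$. For $z=(1,-1)^{\mathsf T}$, we have $v=-z/4$ and $\zeta=(1+s/4)z$. Hence $Q_{M_1,p}(z)<0$, while

$$\widehat Q_{M_1,p}(z)=\sum_a\Big(1+\frac{s_a}4\Big)\Big(\frac{1+s_a/4}{2(1+s_a)}-\frac14\Big)>0.$$

So (C3) holds and (C2) fails.

### B. Reformulation of quartic forms as sums of ratios

In the rest of Sect. III, $O(\cdot)$ hides only absolute constants, and $N$ is at least a sufficiently large absolute constant $N_0$.

Let $f$ be a rational quartic form in $h$ variables, and put $m:=2h+1$. For $\pi\in\Delta_m$, define

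$$\xi:=(\pi_{2i}-\pi_{2i+1})_{i\le h},\qquad\tau:=\pi_2+\dots+\pi_m.$$

**Lemma III.1.** In polynomial time, one can compute $n\ge2$, a rational $\beta\in(0,1]$, and vectors $k_j,b_j\in\mathbb Q^m$ $(1\le j\le n)$ with the following properties. With $N:=m+2n+2$, we have $N\ge N_0$, $\|k_j\|_\infty\le1$, and $\|b_j\|_\infty\le N^{-3}$. Moreover, on $\Delta_m$,

$$\beta\big(f(\xi)+\tau^6\big)\le\Phi(\pi):=\sum_{j=1}^n\frac{k_j^{\mathsf T}\pi}{1+b_j^{\mathsf T}\pi}\le\beta\big(f(\xi)+4\tau^6\big).\tag{3}$$

If $f$ has integer coefficients polynomially bounded in $h$, then so are all numerators and denominators of the output.

*Proof.* Apply the polarization identity

$$t_1t_2t_3t_4=\frac1{384}\sum_{\varepsilon\in\{\pm1\}^4}\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\Big(\sum_i\varepsilon_it_i\Big)^4$$

to each monomial. This gives $f(\xi)=\sum_q\alpha_q\ell_q(\pi)^4$, where the linear forms $\ell_q$ have coefficients in $[-1,1]$ and satisfy $|\ell_q|\le\tau$ on $\Delta_m$.

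For $0<\eta\le1/10$ and $d\in\{2,3\}$, let

$$R_d(t):=\frac{t^{2d}}{\prod_{i=1}^d(1-i^2\eta^2t^2)}.$$

This function has simple poles, is bounded at infinity, and vanishes at $0$. By partial fractions, it is a linear combination of the $2d$ functions $t/(1\pm i\eta t)$, $1\le i\le d$. The coefficients are fixed rational multiples of $\eta^{1-2d}$. For $|t|\le1$,

$$|R_2(t)-t^4|\le6\eta^2t^6,\qquad t^6\le R_3(t)\le\tfrac32t^6.$$

Set $\Phi:=\beta\big(\sum_q\alpha_qR_2(\ell_q)+2R_3(\tau)\big)$. The number $n$ of ratios does not depend on $\eta$, and we add zero terms until $N\ge N_0$. Choose $\eta$ with $3\eta\le N^{-3}$ and $6\eta^2\sum_q|\alpha_q|\le1$, which gives (3). Then choose $\beta$ so that $\|k_j\|_\infty\le1$. Taking $1/\eta$ and $1/\beta$ to be the least admissible integers gives the size bounds. ∎

### C. An interference matrix that probes a sum of ratios

The network has ordinary users $\mathcal I=\{1,\dots,m\}$ and two *probe users* $j^+,j^-$ for each $j$ in a separate index set $\mathcal J=\{0,\dots,n\}$. We identify $\Delta_m$ with the face of $\Delta_N$ on which all probes are silent. The vector $e_1$ always refers to the ordinary user $1$.

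Define $U:\mathbb R^N\to\mathbb R^{\mathcal I\sqcup\mathcal J}$ and $V:\mathbb R^N\to\mathbb R^{\mathcal J}$ by

$$(Uz)_i=z_i,\qquad(Uz)_j=z_{j^+}+z_{j^-},\qquad(Vz)_j=z_{j^+}-z_{j^-}.$$

Fix the scales

$$\sigma:=N^{-1},\qquad\lambda:=N^{-3},\qquad\kappa:=N^{-4},\qquad\delta:=N^{-8}.$$

Let $C$ and $\Sigma$ be square matrices indexed by $\mathcal I\sqcup\mathcal J$ and $\mathcal J$, respectively. Their entries vanish except for the following, where $i\in\mathcal I$ and $j\in\mathcal J\setminus\{0\}$:

$$C_{ji}=(b_j)_i,\qquad C_{ij}=(b_j-\kappa k_j)_i,\qquad C_{j0}=\lambda,$$

$$\Sigma_{00}=n,\qquad\Sigma_{jj}=1,\qquad\Sigma_{j0}=-2.$$

With $\chi:=e_{0^+}+e_{0^-}$ and a small vector $c\in\mathbb R^N$, set

$$A_c:=\mathbf 1\mathbf 1^{\mathsf T}+B,\qquad B:=U^{\mathsf T}(\sigma I+C)U+\delta V^{\mathsf T}\Sigma V+\chi c^{\mathsf T}.$$

When the probes are silent, $\theta_{j^\pm}$ records the $j$th ratio of $\Phi$, and $\Sigma$ turns the sum of these ratios into curvature. The entries $\lambda$ add curvature whenever a probe transmits. The vector $c$ is needed only for per-user constraints.

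For $p\in\Delta_N$ and $z\in Z$, write

$$\omega:=\sum_{j\in\mathcal J}(p_{j^+}+p_{j^-}),\qquad X:=\|Uz\|_2,\qquad Y:=\|Vz\|_2.$$

Note that $\|z\|_2^2\le X^2+Y^2$.

**Proposition III.1.**

(i) Suppose that $0\le\gamma\le\kappa$, that $\|c\|_1^2\le N^{-12}\gamma$, and that $\kappa\Phi(\pi)-nc^{\mathsf T}\pi\ge\gamma$ on $\Delta_m$. Then, for all $p\in\Delta_N$ and $z\in Z$,

$$Q_{A_c,p}(z)\ge\tfrac14N^{-9}\big(X^2+(\gamma+\kappa\omega)Y^2\big).$$

(ii) For $A_0$, we have $\sum_a\theta_as_a\zeta_a^2=O(X^2+\omega Y^2)$.

(iii) For $A_0$, $p=\pi\in\Delta_m$, and $z^\circ:=\frac12V^{\mathsf T}\mathbf 1$, we have $\zeta=z^\circ$, $s\zeta=0$, and $Q_{A_0,\pi}(z^\circ)=\delta\kappa\,\Phi(\pi)$.

*Proof.* In all three parts, $\nu:=\|c\|_1\le\delta$. Hence $|B_{ab}|\le2\sigma$, the matrix $A_c$ is positive, and $|x_a-1|\le2\sigma$.

*Step 1: the vector $\theta$.* Put $\phi:=\theta-\mathbf 1$ and $K:=B^{\mathsf T}-B$. Equation (1) gives

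$$x_a\phi_a=(Kp)_a+\sum_bB_{ba}p_b\phi_b.\tag{4}$$

The entries of $K$ are $O(\lambda)$ and vanish on $\mathcal I\times\mathcal I$, so $\sum_ap_a|(Kp)_a|=O(\lambda\omega)$. Taking absolute values in (4) and averaging with weights $p_a$ yields

$$(1-4\sigma)\sum_ap_a|\phi_a|=O(\lambda\omega).$$

Since $\sigma\lambda=\kappa$, we obtain $x_a\phi_a=(Kp)_a+O(\kappa\omega)$. In particular, $\theta_a=1+O(\lambda)$ and $\theta_as_a\le2p_a$.

Let $\pi\in\Delta_m$ arise from $p$ by moving all probe power to user $1$, and put $\omega_0:=p_{0^+}+p_{0^-}$. For $j\ge1$, the definition of $B$ gives

$$\begin{aligned}
(Kp)_{0^\pm}&=\lambda(\omega-\omega_0)-c^{\mathsf T}\pi+O(\kappa\omega),& x_{0^\pm}&=1+O(\nu+\sigma\omega),\\
(Kp)_{j^\pm}&=-\kappa k_j^{\mathsf T}\pi-\lambda\omega_0+O(\kappa\omega),& x_{j^\pm}&=1+b_j^{\mathsf T}\pi+O(\sigma\omega).
\end{aligned}$$

Dividing, we find

$$\begin{aligned}
\phi_{0^\pm}&=\lambda(\omega-\omega_0)-c^{\mathsf T}\pi+O(\kappa\omega+\nu^2),\\
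\phi_{j^\pm}&=-\kappa\,\frac{k_j^{\mathsf T}\pi}{1+b_j^{\mathsf T}\pi}-\lambda\omega_0+O(\kappa\omega).
\end{aligned}$$

Write $\theta_{j^\pm}=\bar\theta_j\pm\tilde\theta_j$ for $j\in\mathcal J$, and $\bar\theta_i:=\theta_i$ for $i\in\mathcal I$. The terms in $\omega_0$ cancel in

$$\Gamma:=n\bar\theta_0-\sum_{j=1}^n\bar\theta_j=\kappa\Phi(\pi)-nc^{\mathsf T}\pi+n\lambda\omega+O(n\kappa\omega+n\nu^2).\tag{5}$$

Rows $j^+$ and $j^-$ of $A_c$ agree on $\mathcal I$ and differ by $O(\delta N)$ in every other entry. The same holds for the corresponding columns. Hence (1) gives $\tilde\theta_j=O(\delta N\omega)$.

*Step 2: the form $Q$.* Put $\bar z:=Uz$ and $\tilde z:=Vz$. Since $\mathbf 1^{\mathsf T}z=0$,

$$v=U^{\mathsf T}\mu+\delta V^{\mathsf T}\Sigma\tilde z,\qquad\mu:=(\sigma I+C)\bar z+(c^{\mathsf T}z)e_0.$$

We have $\|C\|_2\le2N\lambda=2\sigma^2$, so $\|\mu-\sigma\bar z\|_2=O(\sigma^2X+\nu Y)$. Also $\|\Sigma\|_2=O(N)$. Summing over each pair of probes gives the exact identity

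$$\sum_a\theta_av_az_a=\sum_{a\in\mathcal I\sqcup\mathcal J}\bar\theta_a\mu_a\bar z_a+\delta H+\sum_{j\in\mathcal J}\tilde\theta_j\big(\mu_j\tilde z_j+\delta(\Sigma\tilde z)_j\bar z_j\big),\tag{6}$$

where

$$H:=\sum_{j\in\mathcal J}\bar\theta_j\tilde z_j(\Sigma\tilde z)_j=\sum_{j=1}^n\bar\theta_j(\tilde z_j-\tilde z_0)^2+\Gamma\tilde z_0^2.$$

The first sum on the right of (6) is $\sigma X^2+O(\sigma^2X^2+\nu XY)$. The last is $O(\delta\omega XY+\delta^2N\omega Y^2)$. Since $\theta_as_a\le2p_a$, we also have

$$\sum_a\theta_as_av_a^2=O(\sigma^2X^2+\nu^2Y^2+\delta^2N^2\omega Y^2).\tag{7}$$

The form $Q_{A_c,p}(z)$ is (6) minus (7). The terms in $XY$ are bounded in absolute value by $\sigma X^2/4+O(N\nu^2+N\delta^2\omega)Y^2$. Therefore

$$Q_{A_c,p}(z)\ge\tfrac12\sigma X^2+\delta H-O(N\nu^2+\delta^2N^2\omega)Y^2.\tag{8}$$

*Step 3: conclusions.* Under the hypotheses of (i), equation (5) gives $\Gamma\ge(\gamma+\kappa\omega)/2$, and each $\bar\theta_j$ also exceeds this number. Moreover,

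$$Y^2\le N\Big(\tilde z_0^2+\sum_{j=1}^n(\tilde z_j-\tilde z_0)^2\Big).$$

Hence $\delta H\ge\frac12N^{-9}(\gamma+\kappa\omega)Y^2$. The error term in (8) is $O(N^{-10})(\gamma+\kappa\omega)Y^2$, which proves (i).

For (ii), use $\zeta_a^2=O(z_a^2+v_a^2)$, the bound $\sum_ap_az_a^2\le X^2+\omega Y^2$, and (7) with $\nu=0$.

For (iii), we have $\omega=\nu=0$, $\bar z=\mu=0$, and $\tilde z=\mathbf 1$. Both $v$ and $z^\circ$ are supported on the probes, where $s$ vanishes. Thus $\zeta=z^\circ$ and $s\zeta=0$. By (6), $Q_{A_0,\pi}(z^\circ)=\delta\Gamma$, and the error term in (5) is zero. ∎

To make the noise vector strictly positive, we need a perturbation bound.

**Lemma III.2.** Let $A=\mathbf 1\mathbf 1^{\mathsf T}+B$ and $A'=\mathbf 1\mathbf 1^{\mathsf T}+B'$, where $B$ and $B'$ have entries in $[-3/N,3/N]$ and differ entrywise by at most $\epsilon'$. Then, for $p\in\Delta_N$ and $z\in Z$,

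$$Q_{A',p}(z)=Q_{A,p}(z)+O(N\epsilon')\|z\|_2^2.$$

For either matrix, $\sum_a\theta_as_a\zeta_a^2=O(\|z\|_2^2)$.

*Proof.* By (1), $\theta=(\mathbf 1+B^{\mathsf T}(p\theta))/(\mathbf 1+Bp)$ and $p^{\mathsf T}\theta=1$. So $\theta$ and $s$ have entries $O(1)$, and likewise for $A'$. Subtracting the two equations gives

$$\|\theta-\theta'\|_\infty\le O(\epsilon')+O(1/N)\|\theta-\theta'\|_\infty.$$

Hence $\|\theta-\theta'\|_\infty=O(\epsilon')$. Also $\|s-s'\|_\infty=O(\epsilon')$, $\|v\|_2,\|v'\|_2\le3\|z\|_2$, and $\|v-v'\|_2\le N\epsilon'\|z\|_2$. Both claims follow from the Cauchy–Schwarz inequality. ∎

### D. The completeness theorem

**Theorem III.2.** Fix the norm to be either $\|\cdot\|_1$ or $\|\cdot\|_\infty$, and let the input be a positive rational pair $(M,u)$.

(i) Deciding each of (C1), (C2), and (C3) is $\forall\mathbb R$-complete.

(ii) It is NP-hard to distinguish inputs violating (C3) from inputs satisfying (C1), even if all numerators and denominators are polynomially bounded in $N$.

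*Proof.* *Membership.* By Theorem III.1 and Lemma II.1, (C1) fails exactly when some $l,p,\theta,z$ satisfy (1) for $M_l$ with $Q_{M_l,p}(z)<0$. This is an existential formula of polynomial size.

The closed sets $\mathcal S$ and $\mathcal R$ are nonconvex exactly when they miss a midpoint of two of their points. For $s\ge0$, the statement $s\in\mathcal S$ means that $p=s(Mp+u)$ for some feasible $p$. The statement $s\notin\mathcal S$ means that some $\operatorname{diag}(s)M_l$ has an eigenvector in $\Delta_N$ with eigenvalue above $1$. Both are existential. The midpoint in rates of $s$ and $s'$ is the vector $s''\ge0$ with $(1+s'')^2=(1+s)(1+s')$. Hence (C2) and (C3) also lie in $\forall\mathbb R$.

*Construction.* Given a quartic form $f$, apply Lemma III.1 and build $A_0$. Put $\epsilon:=\beta N^{-13}$, and define the network as follows.

- For $\|\cdot\|_1$, let $u:=\frac12\mathbf 1$ and $M:=A_0-u\mathbf 1^{\mathsf T}$.
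- For $\|\cdot\|_\infty$, let $u:=\epsilon\chi+N^{-11}\epsilon\mathbf 1$ and $M:=A_0-ue_1^{\mathsf T}$.

In both cases $M$ and $u$ are positive and $M_1=A_0$. For $\|\cdot\|_1$ there are no other matrices $M_l$. For $\|\cdot\|_\infty$, the others are

$$M_l=A_{c_l}+N^{-11}\epsilon\,\mathbf 1(e_l-e_1)^{\mathsf T},\qquad c_l:=\epsilon(e_l-e_1).$$

We use the input $(M,u)$ for (C1) and (C2). For (C3), we use $(TM-\frac12I,Tu)$ with $T:=N^7/\epsilon$, whose associated matrices are $TM_l-\frac12I$.

*Case 1: $f$ is nonnegative.* By (3), $\Phi\ge\beta\tau^6\ge0$. Proposition III.1(i) with $c=0$ and $\gamma=0$ gives

$$Q_{M_1,p}(z)\ge\tfrac14N^{-13}(X^2+\omega Y^2).\tag{9}$$

For $l\ne1$, we have $\pi_1-\pi_l\ge1-2\tau$ on $\Delta_m$, and so

$$\kappa\Phi(\pi)-nc_l^{\mathsf T}\pi\ge\kappa\beta\tau^6+n\epsilon(1-2\tau)\ge\epsilon.$$

Indeed, the middle expression is at least $n\epsilon/2$ if $\tau\le1/4$, and at least $4^{-6}\kappa\beta-n\epsilon$ otherwise. Since $\|c_l\|_1^2=4\epsilon^2\le N^{-12}\epsilon$, Proposition III.1(i) applies with $\gamma=\epsilon$. Together with Lemma III.2, it yields

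$$Q_{M_l,p}(z)\ge\big(\tfrac14N^{-9}-O(N^{-10})\big)\epsilon\|z\|_2^2\ge\tfrac18N^{-9}\epsilon\|z\|_2^2.\tag{10}$$

By Lemma II.1(i), every $\varrho_{M_l}$ is convex. So $(M,u)$ satisfies (C1) and (C2).

Next, combine (9) with Proposition III.1(ii), and (10) with Lemma III.2. For every $l$, this gives

$$\sum_a\theta_as_a\zeta_a^2\le O(N^{13}/\epsilon)\,Q_{M_l,p}(z).$$

Since $s_a\le T$, Lemma II.2 implies

$$\widehat Q_{TM_l-I/2,\,p}(z)\ge\Big(T-\frac{O(N^{13}/\epsilon)}{3T}\Big)Q_{M_l,p}(z)\ge0.$$

The rate region of the second input is thus an intersection of convex sets, and (C3) holds.

*Case 2: $f(\xi^0)<0$ for some $\xi^0$.* For small $t>0$, choose $\pi\in\Delta_m$ with $\xi=t\xi^0$ and $\tau=t\|\xi^0\|_1$. By (3), we can take $t$ so small that $\Phi(\pi)<0$ and $\tau<1/2$. Proposition III.1(iii) and Lemma II.2 give

$$Q_{M_1,\pi}(z^\circ)<0,\qquad\widehat Q_{TM_1-I/2,\,\pi}(z^\circ)=T\,Q_{M_1,\pi}(z^\circ)<0.$$

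The other power constraints do not cut off this part of the boundary. For $l\ne1$, we have $\pi_l<\pi_1$, so $M_l\pi<M_1\pi$. With $s=\pi/(M_1\pi)$, it follows that $\operatorname{diag}(s)M_l\pi<\pi$ on the support of $\pi$. Hence $\varrho_{M_l}(s)<1$, and $\mathcal S$ coincides with $\mathcal S_{M_1}$ near $s$. The same argument applies to the second input.

By Lemma II.1(ii) and Theorem III.1, the first input violates (C2) and (C1), and the second violates (C3). Fact II.2 now proves (i).

*Proof of (ii).* Given a graph on $h$ vertices and an integer $2\le d\le h$, let

$$f(\xi):=(2d-1)\sum_{i,j}(E+I)_{ij}\xi_i^2\xi_j^2-2\|\xi\|_2^4.$$

Construct $(M,u)$ as above, and output $(T'M,T'u)$, where $t:=1/(4d^3)$ and $T':=N^{13}/(\beta t^4)$. All numerators and denominators are polynomially bounded.

If there is no independent set of size $d$, then $f\ge0$ by Fact II.3. Condition (C1) holds by Case 1, since scaling preserves it.

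Otherwise, choose $\pi$ with $\tau=dt<1/2$ and with $\xi$ equal to $t$ times the indicator vector of such a set. Then $f(\xi)=-dt^4$, and (3) gives $\Phi(\pi)\le-\beta t^4$. By Proposition III.1(iii),

$$\widehat Q_{T'M_1,\pi}(z^\circ)=T'\delta\kappa\Phi(\pi)+\tfrac12\sum_a\theta_a(z_a^\circ)^2\le-N+N/4<0.$$

As in Case 2, (C3) fails. ∎

**Remark III.1.** The case $L=1$ shows that deciding convexity of $s\mapsto\rho(\operatorname{diag}(s)A)$ for a positive rational matrix $A$ is $\forall\mathbb R$-complete.

**Remark III.2.** By (ii), every condition that is implied by (C1) and implies (C3) is strongly coNP-hard to decide. Part (i) also limits tests based on sampling. Membership of a rational point in $\mathcal S$ is a linear feasibility problem. Hence, unless $\mathrm{NP}=\exists\mathbb R$, nonconvexity of $\mathcal S$ cannot always be exhibited by two points of polynomial bit length whose midpoint is infeasible.

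## IV. Applications in cell-less networks

### A. System model

Every positive pair $(M,u)$ occurs in the UatF model of [1, Sect. IV-A], so Theorem III.2 applies to that model. Take $N$ single-antenna access points, unit power limits, and the beamformer $e_a$ for user $a$. Let the channel from user $b$ to access point $a$ be Gaussian with variance $M_{ab}/u_a$. Let its mean be $u_a^{-1/2}$ if $a=b$, and $0$ otherwise. The effective SINR of user $a$ is then $p_a/(Mp+u)_a$.

### B. An exact test for three users

Theorem III.2 concerns the worst case as $N$ grows. For $N=3$, condition (C1) is decided by applying the following result to each $M_l$.

**Theorem IV.1.** Let $A\in\mathbb R_{++}^{3\times3}$, and put

$$D:=\det A,\qquad \Omega:=A_{12}A_{23}A_{31}-A_{13}A_{32}A_{21}.$$

Then $\varrho_A\circ\mathfrak E$ is convex if and only if the following hold for each cyclic permutation $(i,j,k)$ of $(1,2,3)$:

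(i) $D_k:=A_{ii}A_{jj}-A_{ij}A_{ji}\ge0$; and

(ii) for all $t\ge0$,

$$4DA_{ij}A_{ji}(A_{ki}+tA_{kj})(A_{ik}A_{ji}+tA_{jk}A_{ij})\ge\Omega^2(A_{ii}+tA_{ij})(A_{ji}+tA_{jj}).$$

Condition (ii) is explicit, since $c_0+c_1t+c_2t^2\ge0$ on $\mathbb R_+$ exactly when $c_0,c_2\ge0$ and $c_1\ge-2\sqrt{c_0c_2}$.

*Proof.* By Theorem III.1 and Lemma II.1, we must decide whether $Q_{A,p}\ge0$ for every $p$. The polynomial $F(s):=\det(I-\operatorname{diag}(s)A)$ vanishes on $\mathcal B:=s(\Delta_3)$. On $\mathcal B$, the adjugate of $I-\operatorname{diag}(s)A$ is a positive multiple of $py^{\mathsf T}$. So $g:=-\nabla F$ is a positive multiple of $\theta x^2$. Put

$$\Lambda_k:=g_k\,\partial_i\partial_jF=g_k(D_k-Ds_k).$$

Differentiate $F=0$ twice along $s(p+tz)$ and use (2). With $w:=g\dot s$, which ranges over $Z$, the form $Q_{A,p}$ is a positive multiple of

$$\Lambda_2w_1^2+\Lambda_1w_2^2+(\Lambda_1+\Lambda_2-\Lambda_3)w_1w_2.$$

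It is nonnegative exactly when all $\Lambda_k\ge0$ and $W:=4\Lambda_1\Lambda_2-(\Lambda_1+\Lambda_2-\Lambda_3)^2\ge0$.

*A formula for $W$.* Since $F$ is multiaffine, $P:=\partial_1F\,\partial_2F-F\,\partial_1\partial_2F$ depends only on $s_3$. Evaluation at $s_1=s_2=0$ gives

$$P=\big(A_{12}-s_3(A_{12}A_{33}-A_{13}A_{32})\big)\big(A_{21}-s_3(A_{21}A_{33}-A_{23}A_{31})\big).$$

Its discriminant $P'^2-2PP''$ equals $\Omega^2$. On $\mathcal B$,

$$P=g_1g_2,\qquad P'=\Lambda_3-\Lambda_1-\Lambda_2,\qquad PP''=2(\Lambda_1\Lambda_2-Dg_1g_2g_3).$$

Hence

$$W=4Dg_1g_2g_3-\Omega^2.\tag{11}$$

*Reduction to the edges.* The vector field $g_2\partial_1-g_1\partial_2$ is tangent to $\mathcal B$ and leaves $g_1g_2=P(s_3)$ constant. The derivative of $g_3$ along it is $\Lambda_1-\Lambda_2$. By symmetry, if $D\ne0$, an interior critical point of $W$ has $\Lambda_1=\Lambda_2=\Lambda_3$, and thus $W=3\Lambda_1^2\ge0$. If $D=0$, then $W$ is constant. So $W\ge0$ on $\mathcal B$ if and only if this holds on the three edges $s_k=0$.

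On such an edge, take $p\propto e_i+te_j$. Then $g_ig_j=A_{ij}A_{ji}$, and (1) gives $(\theta_i,\theta_j)\propto(A_{ji},A_{ij})$. From $g\propto\theta x^2$, we obtain

$$g_k=\frac{(A_{ki}+tA_{kj})(A_{ik}A_{ji}+tA_{jk}A_{ij})}{(A_{ii}+tA_{ij})(A_{ji}+tA_{jj})}.$$

By (11), condition (ii) is equivalent to $W\ge0$ on $\mathcal B$.

*The signs of $\Lambda_k$.* Taking $s_k=0$ shows that (i) is necessary. Conversely, assume (i) and (ii). At $s=e_k/A_{kk}$, we have $\Lambda_i,\Lambda_j\ge0$, and

$$W=2\Lambda_k(\Lambda_i+\Lambda_j)-\Lambda_k^2-(\Lambda_i-\Lambda_j)^2\ge0$$

forces $\Lambda_k\ge0$. The affine function $D_k-Ds_k$ is therefore nonnegative at both ends of $[0,1/A_{kk}]$, which is the range of $s_k$ on $\mathcal B$. ∎

**Example IV.1.** Let $A$ be the circulant matrix with first row $(a,2,1)$, where $a>0$. Then $D=a^3-6a+9$ and $\Omega=7$. The conditions become $a^2\ge2$ and

$$(4a-9)(4a^2+9a-16)(1+2t^2)+(72a^3-49a^2-432a+550)\,t\ge0\qquad(t\ge0).$$

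They hold exactly when $a\ge9/4$. The inverse Z-matrix test requires $a\ge4$, and $A$ is never diagonally symmetrizable because $\Omega\ne0$.

### C. Consequences for the reported simulations

In [1, Sect. IV-B], 99.7% of the networks pass a sampling test for convexity of the functions $\varrho_{M_l}\circ\mathfrak E$, and 77.7% pass the test for the functions $\varrho_{M_l}$. By Theorem III.1, both tests examine the same property. The reported violations therefore show that (C1) holds in at most 77.7% of those networks.

The discrepancy is consistent with the proof of Theorem III.1, which produces violations only near the origin, whereas the rate samples were spread over $[0,5]^3$. Condition (C1) also fails in the scenario of [1, Fig. 2], where the $\varrho_{M_l}$ were found to be nonconvex. The convergence theorems of [1] are unaffected.

## V. Summary

Passing from SINR to rate variables can make the achievable region convex, but it cannot make a nonconvex spectral radius function convex. Deciding convexity of either the function or the region is $\forall\mathbb R$-complete under total and per-user power constraints. Every intermediate condition is strongly coNP-hard to decide, so an efficient sufficient condition must miss some convex instances unless P = NP. For three users, convexity of the individual spectral radius functions can be checked exactly with three minors and three quadratic inequalities per matrix.
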